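\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bpn}{\hat{\boldsymbol{p}}^{(n)}}
\newcommand{\pn}{\hat{p}^{(n)}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pred}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\med}{\operatorname{med}}

\title{On the Admissibility Threshold of the Empirical Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many observations are needed before some distribution-valued estimator improves on the empirical distribution, in expected total variation, without doing worse at any true distribution. On a large alphabet of size $k$ the answer is $\log k$, up to a factor $O(\log\log k)$: no improvement exists for $n\le\log k/\log\log k$ observations, and one exists for every $n\ge C\log k$. On a countably infinite alphabet the empirical distribution is admissible at all sample sizes. One step of the proof is a rigidity property of posterior quantiles in Poisson mixtures.
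\end{abstract}

\section{Introduction}

Observed frequencies are the default estimate of a discrete distribution, and their accuracy is well understood. Let $X_1,\ldots,X_n$ be drawn independently from a distribution $\bp=(p_j)$ on an alphabet of size $k$, where $k=\infty$ stands for a countably infinite alphabet. Put
\[
Y_j=\sum_{i=1}^n\pred{X_i=j},\qquad \pn_j=\frac{Y_j}{n},\qquad J_n=\|\bpn-\bp\|_1 .
\]
Berend and Kontorovich \cite{BK} showed that, for $n\ge2$ and every $\bp$,
\begin{equation}\label{eq:BK}
\frac{\alpha_n+\beta_n}{4}-\frac1{\sqrt n}\le \E J_n\le\alpha_n+\beta_n,
\qquad
\alpha_n=2\sum_{p_j<1/n}p_j,\quad \beta_n=\frac1{\sqrt n}\sum_{p_j\ge1/n}\sqrt{p_j}.
\end{equation}
They also showed that $\E J_n\le\sqrt{k/n}$, whereas for $k=\infty$ the decay can be as slow as one likes.

Since (\ref{eq:BK}) describes the function $\bp\mapsto\E J_n$ point by point, one may ask whether a different estimator would lower this function. By an \emph{estimator} we always mean a map $\bq$ from samples to probability distributions on the alphabet. It \emph{dominates} $\bpn$ if
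\begin{equation}\label{eq:dom}
\E\|\bq-\bp\|_1\le \E J_n\qquad\text{for all }\bp,
\end{equation}
with strict inequality for some $\bp$. If no estimator does, $\bpn$ is \emph{admissible}.

Later work on this loss makes other comparisons. Kamath et al.\ \cite{KOPS} and Han, Jiao and Weissman \cite{HJW} study the worst case over a class of distributions. For fixed $k$, the empirical distribution is asymptotically minimax. Valiant and Valiant \cite{VV} compete at every $\bp$ with an oracle that knows $\bp$ up to relabelling, but they allow an additive $o(1)$, which (\ref{eq:dom}) does not. Cohen, Kontorovich and Wolfer \cite{CKW} give an empirical form of (\ref{eq:BK}) and prove it optimal up to constants.

For quadratic loss, the question has a classical answer \cite{Alam}; see also \cite{OS,Brown88}.\footnote{The abstract of the report \cite{AlamTR} that preceded \cite{Alam} also announces inadmissibility under a non-quadratic loss. We have not seen the body of that report.}

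\begin{lemma}[Alam]\label{lem:alam}
If the loss $\|\bq-\bp\|_1$ is replaced by $\|\bq-\bp\|_2^2$, then $\bpn$ is admissible for all finite $k$ and all $n$.
\end{lemma}

One explanation of Lemma \ref{lem:alam} is that $\bpn$ is a posterior mean on each face of the simplex. Total variation calls for posterior quantiles instead, and we know of no published counterpart for this loss. We show that here the answer depends on $n$ and $k$, and we locate the sample size at which it changes.

\section{Main results}

Our first result says that on very large alphabets nothing can be gained.

\begin{theorem}\label{thm:adm}
If $n^{n+3}\le k\le\infty$, then $\bpn$ is the only estimator satisfying (\ref{eq:dom}). In particular, on a countably infinite alphabet, $\bpn$ is admissible for every $n$.
\end{theorem}

Thus, for $k=\infty$, every other estimator is strictly worse than $\bpn$ at some $\bp$. This includes all smoothing rules of Good--Turing type, and rules that make use of the names of the symbols.

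The hypothesis $k\ge n^{n+3}$ looks extravagant. Our main theorem shows that an exponentially large alphabet is in fact needed.

\begin{theorem}\label{thm:inadm}
There is an absolute constant $C$ such that $\bpn$ is inadmissible whenever
\[
C\le k\le e^{n/C}.
\]
\end{theorem}

For all large finite $k$, the two theorems give
\[
\bpn\text{ is admissible if } n\le\frac{\log k}{\log\log k},
\qquad
\bpn\text{ is inadmissible if } n\ge C\log k .
\]
Inadmissibility therefore sets in long before the bound $\sqrt{k/n}$ becomes informative, and it persists as $n\to\infty$. Some lower bound on $k$ in Theorem \ref{thm:inadm} is necessary:

\begin{prop}\label{prp:two}
For $k=2$, the empirical distribution is admissible for every $n$.
\end{prop}

\begin{remark}
The proof of Theorem \ref{thm:inadm} is by contradiction and compactness. It gives neither a value of $C$ nor a lower bound on the size of the improvement. We do not know whether the factor $\log\log k$ can be removed.
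\end{remark}

Both theorems rest on one principle, in the spirit of the complete class theorem of Brown \cite{Brown81}. Admissibility of $\bpn$ essentially amounts to the existence of a prior under which, for each sample, all the $\pn_j$ are posterior quantiles of a \emph{common level} (Lemmas \ref{lem:suff} and \ref{lem:nec}). For Theorem \ref{thm:adm} we exhibit such a prior. Under it, each symbol has a tiny posterior probability of being underestimated.

For Theorem \ref{thm:inadm} we rule out all such priors, in three steps. First, if $\log k=o(n)$, the prior must be flat on the exponential scale in certain directions (Lemma \ref{lem:flat}). Second, the probability of underestimation cannot then be small everywhere: this would force the gradient of the log-prior to follow a non-integrable field of directions (Lemmas \ref{lem:curve} and \ref{lem:level}). Third, what remains converges to a Poisson mixture, which is excluded by the following lemma.

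\begin{lemma}\label{lem:rigid}
Let $H\ne\delta_0$ be a distribution on $[0,\infty)$. Let $W\sim H$ and, given $W$, let $N_t$ be Poisson with mean $(t-1)W$. Then there are $t\ge3$ and integers $s,s'\ge0$ such that
\[
P(tW>s+1\mid N_t=s)>P(tW\ge s'+1\mid N_t=s').
\]
\end{lemma}

This may be compared with the work of Barnes, Dytso and Poor \cite{BDP}, who show that, at a single exposure time, a wide range of increasing sequences occur as the posterior medians of a Poisson mean. Lemma \ref{lem:rigid} exploits the fact that one prior has to serve for all $t$.

\section{Proofs}

We write $\lambda_j=np_j$, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The standard basis vectors are $e_j$, and $|\cdot|$ is the Euclidean norm. For a prior $\pi$, the posterior given a sample with counts $y$ is $\pi(\cdot\mid y)$. A sample is \emph{constant} if it contains only one symbol. For distributions $\bp,\bq$,
\begin{equation}\label{eq:plus}
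\|\bq-\bp\|_1=2\sum_j(p_j-q_j)_+ .
\end{equation}

\begin{lemma}\label{lem:suff}
Let $\bq$ satisfy (\ref{eq:dom}). Then $\bq=\bpn$ on constant samples. Suppose further that $\pi$ is a finitely supported prior, and that for each non-constant sample of positive probability under $\pi$ there is a $\tau$ with
\begin{equation}\label{eq:suff}
\pi(\lambda_j>y_j\mid y)<\tau\le\pi(\lambda_j\ge y_j\mid y)\qquad\text{for all }j.
\end{equation}
Then $\bq=\bpn$ on all these samples too.
\end{lemma}

\begin{proof}
The first claim holds because $\E J_n=0$ at point masses. For the second, fix a sample satisfying (\ref{eq:suff}). The function $\varphi_j(x)=\E[(p_j-x)_+\mid y]$ is convex. At $\pn_j$ its right derivative exceeds $-\tau$ and its left derivative is at most $-\tau$. Hence
\[
\varphi_j(q_j)-\varphi_j(\pn_j)\ge-\tau(q_j-\pn_j),
\]
strictly if $q_j>\pn_j$. The right-hand sides sum to zero. By (\ref{eq:plus}), $\bpn$ is the unique minimizer of the posterior loss among distributions. If $\bq$ differed from $\bpn$ on such a sample, its risk averaged over $\pi$ would exceed that of $\bpn$, contrary to (\ref{eq:dom}).
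\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adm}]
For $n=1$ all samples are constant, so let $n\ge2$. Assume first that $k<\infty$. For every set $T$ of $n+1$ symbols, every $i\in T$ and every $1\le m\le n-1$, consider the distribution
\[
p_i=\frac mn,\qquad p_j=\frac{n-m}{n^2}\quad(j\in T\setminus\{i\}).
\]
Give it the unnormalized prior weight $(m/n)^{-m}((n-m)/n^2)^{-(n-m)}$. For a sample contained in $T$, the product of weight and likelihood is
\[
s_m^{\,y_i-m},\qquad\text{where } s_m=\frac{mn}{n-m}>m .
\]
Fix a non-constant sample with $d$ distinct symbols, so that $2\le d\le n$. It is contained in $K=\binom{k-d}{n+1-d}$ of the sets $T$. We compute unnormalized posterior masses.

If $y_j\ge1$, then $\lambda_j\ge y_j$ forces $i=j$, because $(n-m)/n<1$. So $\{\lambda_j=y_j\}$ has mass $K$, while $\{\lambda_j>y_j\}$ has mass
\[
K\sum_{y_j<m<n}s_m^{\,y_j-m}<K\sum_{l\ge1}2^{-l}=K .
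\]
If $y_j=0$, then $\lambda_j>0$ forces $j\in T$, which leaves $K(n+1-d)/(k-d)$ sets $T$. Since $x\le2^x$,
\[
s_m^{\,y_i-m}\le n^{n-m}\Big(\frac m{n-m}\Big)^{n-m}\le n^{n-m}2^m\le n^n .
\]
Thus $\{\lambda_j>0\}$ has mass at most
\[
K\,\frac{n-1}{k-n}\,(n+1)(n-1)\,n^n<K .
\]
So (\ref{eq:suff}) holds with $\tau$ equal to $K$ divided by the total mass, and Lemma \ref{lem:suff} applies.

For $k=\infty$, use the same prior on any finite subalphabet with at least $n^{n+3}$ symbols. Symbols outside it satisfy (\ref{eq:suff}) trivially, and every sample lies in such a subalphabet.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:two}]
Let $n\ge2$. We need a prior with prescribed posterior medians; compare \cite[Lemma 2]{BDP}. For a probability vector $w=(w_1,\ldots,w_{n-1})$, put prior weight proportional to $w_m(1-m/n)^{-n}$ on $\lambda_1=m$, and define
\[
F(m,s)=\sum_{i\le m}w_i\Big(\frac i{n-i}\Big)^s\Big/\sum_{i<n}w_i\Big(\frac i{n-i}\Big)^s .
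\]
Then $\pi(\lambda_1\le m\mid y)=F(m,y_1)$. The function $F(m,\cdot)$ is strictly decreasing unless it is identically $0$ or $1$.

Let $A_m$ be the closed set of $w$ with $F(m,m+\frac12)\ge\frac12\ge F(m-1,m-\frac12)$. Given $w$, let $m$ be least with $F(m,m+\frac12)\ge\frac12$. Then $w\in A_m$, and $w_m>0$ because $F(m-1,m+\frac12)<\frac12$. By the Knaster--Kuratowski--Mazurkiewicz lemma, some $w$ lies in all the $A_m$. For this $w$ we have $F(m,m)>\frac12>F(m-1,m)$ for $1\le m<n$. This is (\ref{eq:suff}) for both symbols, with $\tau=\frac12$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
Let $G$ be the measure $e^uH(du)$ restricted to $(0,\infty)$, and put $\wp_s(v)=e^{-v}v^s/s!$. For $s\ge1$, the law of $W$ given $N_t=s$ is proportional to $\wp_s(tu)G(du)$. If the lemma fails, then for each $t\ge3$ there is a $\tau(t)\in[0,1]$ such that, for all $s\ge1$,
\begin{equation}\label{eq:quant}
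\int\wp_s(tu)\big(\pred{tu>s+1}-\tau(t)\big)G(du)\le0\le
\int\wp_s(tu)\big(\pred{tu\ge s+1}-\tau(t)\big)G(du).
\end{equation}

We first show that $\tau(t)\to\frac12$ as $t\to\infty$. Take a continuous $\psi$ with values in $[0,1]$, compactly supported in some $(0,B)$, with $\int\psi\,dG>0$. Multiply (\ref{eq:quant}) by $\psi(s/t)$ and sum over $s$. For fixed $u>0$ we have $\sum_s\psi(s/t)\wp_s(tu)\to\psi(u)$. With either indicator inserted the limit is $\psi(u)/2$, by the central limit theorem. By Chernoff's bound these sums are at most $\min(1,e^{Bt-tu/2})\le e^{2B-u}$, which is $G$-integrable. Dominated convergence gives the claim.

Let $\med(x)$ be the median of the gamma distribution with shape $x$ and scale $1$. It is known that $\med(x)>x-\frac13$ for $x>0$ \cite{CR}, and that $\med(x)-x\to-\frac13$ as $x\to\infty$ \cite{BP}. We may therefore fix $b\in(1,\frac43)$ with $\med(1+b)>2$, and then an integer $L\ge1$ with $\med(L+b)<L+1$. For small enough $\eps\in(0,\frac12)$, the functions
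\[
g_1(v)=\wp_1(v)\big(\pred{v>2}-\tfrac12-\eps\big),\qquad
g_2(v)=\wp_L(v)\big(\pred{v\ge L+1}-\tfrac12+\eps\big)
\]
satisfy
\begin{equation}\label{eq:mellin}
\int_0^\infty g_1(v)v^{b-1}dv>0>\int_0^\infty g_2(v)v^{b-1}dv .
\end{equation}
Each of them is first negative and then positive. By (\ref{eq:quant}), there is a $t_0\ge3$ such that
\begin{equation}\label{eq:g12}
\int g_1(tu)G(du)\le0\le\int g_2(tu)G(du),\qquad t\ge t_0 .
\end{equation}

Put $K(x)=\int_0^xg_2(v)v^{b-1}dv$. Then $K\le0$, $K(\infty)<0$ and $|K(x)|\le x^b$. Integrating the second inequality of (\ref{eq:g12}) against $t^{b-1}dt$ over $[t_0,t_1]$ gives
\[
\int u^{-b}\big(K(t_1u)-K(t_0u)\big)G(du)\ge0 .
\]
For $u>1$ the integrand is $O(e^{-u})$, uniformly in $t_1$. For $u\le1$ we have $u^{-b}|K(t_0u)|\le t_0^b$. Hence $\int_{(0,1]}u^{-b}|K(t_1u)|G(du)$ is bounded in $t_1$, and Fatou's lemma yields $\int_{(0,1]}u^{-b}G(du)<\infty$.

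This justifies Fubini's theorem when the first inequality of (\ref{eq:g12}) is integrated against $t^{b-1}dt$ over $[t_0,\infty)$. We get
\[
\int u^{-b}\Big(\int_{t_0u}^\infty g_1(v)v^{b-1}dv\Big)G(du)\le0 .
\]
By (\ref{eq:mellin}) and the sign pattern of $g_1$, the inner integral is positive for every $u$. Since $G\ne0$, this is a contradiction.
\end{proof}

From now on $k$ is finite. We denote the events that symbol $j$ is underestimated, or overestimated, with a small margin by
\[
U_j=\{\lambda_j\ge Y_j+1/k\},\qquad O_j=\{\lambda_j\le Y_j-1/k\}.
\]

\begin{lemma}\label{lem:nec}
If $\bpn$ is admissible, then there are a prior $\pi$, supported on finitely many strictly positive distributions, and a function $\tau$ such that
\begin{equation}\label{eq:nec}
\pi(U_j\mid y)\le\tau(y)\le\pi(O_j^c\mid y)\qquad\text{for all count vectors $y$ and all }j.
\end{equation}
\end{lemma}

\begin{proof}
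Let $I$ be the finite set of triples $(y,j,l)$ with $y_j\ge1$ and $l\ne j$. Define $g(\bp)\in\R^I$ by
\[
g_{y,j,l}(\bp)=\E\big[\pred{Y=y}(\one_{U_l}-\one_{O_j^c})\big].
\]
A probability vector $w$ on $I$ defines an estimator through
\[
n\bq(y)=y+\frac1{2k}\sum_{j,l}w_{y,j,l}(e_l-e_j).
\]
Fix $y$, and put $w_j^{\rm in}=\sum_iw_{y,i,j}$ and $w_j^{\rm out}=\sum_lw_{y,j,l}$. Considering separately $U_j$, $O_j$ and the remaining case, we find
\[
(\lambda_j-y_j)_+-(\lambda_j-nq_j)_+\ge\frac1{2k}\big(w_j^{\rm in}\one_{U_j}-w_j^{\rm out}\one_{O_j^c}\big).
\]
The inequality is strict if $w_j^{\rm out}>0$ and $\lambda_j=y_j-1/(2k)$. By (\ref{eq:plus}),
\[
\E J_n-\E\|\bq-\bp\|_1\ge\frac{w\cdot g(\bp)}{nk},
\]
with strict inequality at some strictly positive $\bp$.

Risks are continuous in $\bp$, so admissibility implies that each $w$ has $w\cdot g(\bp)<0$ for some strictly positive $\bp$. By compactness, finitely many $\bp$ suffice for all $w$. The minimax theorem for matrix games gives a prior $\pi$ on these such that every coordinate of $\int g\,d\pi$ is negative. Thus $\pi(U_l\mid y)\le\pi(O_j^c\mid y)$ for $(y,j,l)\in I$. The same holds trivially if $j=l$ or $y_j=0$. Take $\tau(y)=\max_l\pi(U_l\mid y)$.
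\end{proof}

Suppose now that Theorem \ref{thm:inadm} is false. Then $\bpn$ is admissible along a sequence of pairs $(k,n)$ with $k\to\infty$ and $n/\log k\to\infty$. For each pair take $\pi$ and $\tau$ from Lemma \ref{lem:nec}, and put $r=\min(k-3,\lfloor\sqrt{n\log k}\rfloor)$, so that
\begin{equation}\label{eq:scales}
\log k=o(r),\qquad r=o(n).
\end{equation}
Limits below are taken along this sequence, inequalities are asserted for large $r$, and $c,C$ denote positive constants independent of $r$.

Name the symbols $0,\ldots,k-1$. We call $0,1,2$ the \emph{anchors} and $3,\ldots,r+2$ the \emph{marked} symbols. Describe $\bp$ by
\[
\mu=\Big(\lambda_1,\lambda_2,\sum_{j\ge3}\lambda_j\Big)\in\R^3,
\qquad \theta_j=\lambda_j/\mu_3\quad(j\ge3).
\]
For $z\in\R^3$ write $z_0=n-z_1-z_2-z_3$; in particular $\mu_0=\lambda_0$. Let
\[
b(z,\mu)=n!\prod_{i=0}^3\frac{(\mu_i/n)^{z_i}}{z_i!}
\]
be the multinomial probability of the lattice point $z$.

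We define a finite measure $M$, under which every marked symbol appears in the sample. Let $\bp$ have an unnormalized law proportional to $\prod_{j\text{ marked}}\theta_j\,\pi(d\bp)$. Given $\bp$, draw $Z$ from $b(\cdot,\mu)$ and, independently, an i.i.d.\ sequence $V_1,V_2,\ldots$ from $\theta$. Scale $M$ so that
\[
M(Z\in rQ_0)=1,\qquad Q_0=[3,4]^3 .
\]
When $Z_3\ge r$, we call $(Z,V_1,\ldots,V_{Z_3-r})$ the \emph{data}, and define counts by
\[
Y_j=Z_j\quad(j\le2),\qquad Y_j=\pred{j\text{ marked}}+\#\{i\le Z_3-r:V_i=j\}\quad(j\ge3).
\]
The joint mass of $\bp$ and the data is $\pi(\bp)\prod_jp_j^{Y_j}$ times a function of the data. So the conditional law of $\bp$ given the data is $\pi(\cdot\mid Y)$, to which (\ref{eq:nec}) applies.

A \emph{box} is a fixed product of three nondegenerate compact intervals, contained in $D=(0,\infty)^2\times(2,\infty)$. A \emph{test} $A$ is, for each $r$, a nonempty event determined by $V_1,\ldots,V_r$. For a test $A$ and a lattice point $z\in rQ$, where $Q$ is a box, put
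\[
m_A(z)=M(Z=z,\,A),\qquad P_z=M(\,\cdot\mid Z=z,\,A),\qquad \bar\tau(z)=\E_z\,\tau(Y),
\]
where $\E_z$ is expectation under $P_z$. Since $z_3>2r$, the event $\{Z=z\}\cap A$ is determined by the data. Therefore
\begin{equation}\label{eq:level}
P_z(U_j)\le\bar\tau(z)\le P_z(O_j^c)\qquad\text{for all }j.
\end{equation}
Given $\bp$, the test is independent of $Z$. So if $\pi_A$ denotes the image of $M(\,\cdot\cap A)$ under $\mu$, then
\[
M(Z=z,\,A,\,\mu\in S)=\int_Sb(z,\mu)\,\pi_A(d\mu).
\]

We record three facts about $b$. By Stirling's formula and Taylor's theorem, for $z,\mu\in rQ$,
\begin{equation}\label{eq:stirling}
b(z,\mu)=\Theta(r^{-3/2})\exp\Big(-\sum_{i=0}^3\frac{(z_i-\mu_i)^2}{2\tilde z_i}\Big),
\end{equation}
where $\tilde z_i$ lies between $z_i$ and $\mu_i$, and the implied constants depend only on $Q$. By (\ref{eq:scales}), the term $i=0$ is $o(|z-\mu|^2/r)$. Next, for any $\mu$, let $\rho_i=\log\frac{\mu_iz_0}{z_i\mu_0}$ for $i=1,2,3$. Then
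\begin{equation}\label{eq:rho}
\frac{\mu_i}{z_i}=e^{\rho_i}\frac{\mu_0}{z_0},\qquad
\frac{\mu_0}{z_0}=\frac n{n+\sum_{i=1}^3z_i(e^{\rho_i}-1)} .
\end{equation}
Finally, if $z$ and $z+he_i$ are lattice points of $rQ$, then by (\ref{eq:stirling}), for any $\mu$,
\begin{equation}\label{eq:ratio}
\frac{b(z+he_i,\mu)}{b(z,\mu)}=e^{h\rho_i}\,\frac{b(z+he_i,z)}{b(z,z)}\ge c\exp\big(h\rho_i-Ch^2/r\big).
\end{equation}

The proofs of Lemmas \ref{lem:flat} and \ref{lem:level} examine a quadratically penalized maximum, a device borrowed from the theory of viscosity solutions \cite{CIL}.

\begin{lemma}\label{lem:flat}
Let $A$ be a test, $Q$ a box and $v$ an interior point of $Q$. There are lattice points $z=rv+o(r)$ with
\[
m_A(z)\ge e^{-o(r)}M(Z\in rQ,\,A).
\]
\end{lemma}

\begin{proof}
Fix $\gamma\in(0,1)$, and let $z$ maximize $m_A(z)\exp(-\gamma|z-rv|^2/r)$ over the $O(r^3)$ lattice points of $rQ$. Then $m_A(z)\ge e^{-C\gamma r-o(r)}M(Z\in rQ,A)$. It suffices to show that $z/r\to v$, since we may then let $\gamma$ tend to zero slowly.

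Suppose that $z/r\to a\ne v$ along a subsequence. Let $h=\pm\lfloor\delta r\rfloor$ with $\delta>0$ small. The point $z+he_i$ lies in $rQ$ if $h>0$ and $a_i\le v_i$, and also if $h<0$ and $a_i\ge v_i$. In these cases, (\ref{eq:ratio}) and the choice of $z$ give
\[
\E_z\,e^{h\rho_i}\le Ce^{Ch^2/r}\,\frac{m_A(z+he_i)}{m_A(z)}
\le\exp\big(2\gamma h(a_i-v_i)+C\delta^2r+o(r)\big).
\]
Apply Markov's inequality with $\delta$ small. We obtain a $c>0$ such that, for every fixed $\eps>0$,
\begin{equation}\label{eq:signs}
\rho_i\le-c\ \text{ if }a_i<v_i,\qquad
|\rho_i|\le\eps\ \text{ if }a_i=v_i,\qquad
\rho_i\ge c\ \text{ if }a_i>v_i,
\end{equation}
outside an event whose $P_z$-probability is exponentially small in $r$. By (\ref{eq:scales}), that probability is $o(1/k)$. Take $\eps$ small, and combine (\ref{eq:signs}) with (\ref{eq:rho}) and (\ref{eq:level}). There are four cases.
\begin{itemize}
\item[(i)] $a_j<v_j$ for some $j\in\{1,2\}$. Then $\mu_j\le z_je^{-c}n/z_0\le z_j-1$, so $\bar\tau(z)=o(1/k)$.
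\item[(ii)] $a_i\ge v_i$ for all $i$. The sum in (\ref{eq:rho}) exceeds a positive multiple of $r$. Then $\mu_0\le z_0-1$, so $\bar\tau(z)=o(1/k)$.
\item[(iii)] $a_1=v_1$, $a_2=v_2$ and $a_3<v_3$. The sum in (\ref{eq:rho}) is below a negative multiple of $r$. Then $\mu_0\ge z_0+1$, so $\bar\tau(z)=1-o(1/k)$.
\item[(iv)] $a_3<v_3$, and $a_1\ge v_1$, $a_2\ge v_2$ with at least one of these two strict. The index $j\in\{1,2\}$ with the larger $\rho_j$ satisfies
\[
\frac{\mu_j}{z_j}\ge\frac n{z_0e^{-c}+z_1+z_2+z_3}\to e^c,
\]
so $\mu_j\ge z_j+1$. If only one inequality is strict, this $j$ is not random, and $\bar\tau(z)=1-o(1/k)$. If both are strict, then $O_0^c$ implies both $U_1$ and $U_2$, so that $\one_{U_1}+\one_{U_2}\ge1+\one_{O_0^c}$. Taking expectations gives $2\bar\tau(z)\ge1+\bar\tau(z)-o(1/k)$, with the same conclusion.
\end{itemize}
In every case, with probability $1-o(1)$, some anchor has $|\lambda_j-Y_j|\ge1$. Since $\sum_j(\lambda_j-Y_j)=0$, at least one $U_j$ and at least one $O_j$ then occur. Summing (\ref{eq:level}) over the $k$ symbols gives $k\bar\tau(z)\ge1-o(1)$ and $k(1-\bar\tau(z))\ge1-o(1)$, a contradiction.
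\end{proof}

Any two boxes lie in a third. So Lemma \ref{lem:flat}, applied to the sure event, shows that
\begin{equation}\label{eq:total}
M(Z\in rQ)=e^{o(r)}\qquad\text{for every box }Q .
\end{equation}
Call a test $A$ \emph{substantial} if $M(Z\in rQ_0,A)\ge e^{-o(r)}$. Call a sequence of lattice points $z\in rQ$ \emph{typical} for $A$ if $m_A(z)\ge e^{-o(r)}$. By Lemma \ref{lem:flat}, a substantial test has typical points $z=rv+o(r)$ for every $v\in D$.

\begin{lemma}\label{lem:local}
For every box $Q$ and $\delta>0$ there is a $c>0$ with $M(Z\in rQ,\ |\mu-Z|>\delta r)\le e^{-cr}$.
\end{lemma}

\begin{proof}
If $z\in rQ$ and $|\mu-z|>\delta r$, then by (\ref{eq:rho}) some $|\rho_i|$ exceeds a positive constant depending only on $Q$ and $\delta$. Apply (\ref{eq:ratio}) in a slightly larger box, with $h=\lfloor\delta'r\rfloor$ and $\delta'$ small. This gives
\[
b(z,\mu)\le e^{-c'r}\sum_{i=1}^3\big(b(z+he_i,\mu)+b(z-he_i,\mu)\big)
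\]
for some $c'>0$. Integrate over these $\mu$, sum over $z$, and use (\ref{eq:total}).
\end{proof}

We next need some geometry. For $a\in D$, define the unit vectors
\[
f_1=(1,0,0),\qquad f_2=(0,1,0),\qquad
f_0=-\frac{(\sqrt{a_1},\sqrt{a_2},\sqrt{a_3})}{\sqrt{a_1+a_2+a_3}} .
\]
If $w_i=(\mu_i-z_i)/\sqrt{ra_i}$, then for each anchor $j$, the error $\lambda_j-z_j$ equals $f_j\cdot w$ times a positive factor of order $\sqrt r$. The following lemma uses the standard construction of a closed curve transverse to a contact structure; see \cite{Geiges}.

\begin{lemma}\label{lem:curve}
There are a smooth closed curve $\Gamma$ in $D$ and a constant $\kappa\in(0,1)$ with the following property. If $a=\Gamma(s)$, $x\perp\Gamma'(s)$ and $\xi_i=\sqrt{a_i}\,x_i$, then
\[
\max_jf_j\cdot\xi-\min_jf_j\cdot\xi\ge2\kappa|\xi| .
\]
\end{lemma}

\begin{proof}
The three numbers $f_j\cdot\xi$ coincide exactly when $x$ is a multiple of
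\[
\omega=\Big(\frac1{\sqrt{a_1}},\frac1{\sqrt{a_2}},-\frac\chi{a_3}\Big)=\nabla\phi-\chi\nabla\psi,
\]
where
\[
\phi=2(\sqrt{a_1}+\sqrt{a_2}),\qquad \chi=\sqrt{a_1}+\sqrt{a_2}+\sqrt{a_1+a_2+a_3},\qquad \psi=\log a_3 .
\]
By compactness and homogeneity, it suffices to find a closed curve with $\omega\cdot\Gamma'\ne0$ everywhere.

The gradients of $\phi,\chi,\psi$ are independent when $a_1\ne a_2$. So these functions are local coordinates near $(1,2,3)$, where they take some values $\phi_0,\chi_0,\psi_0$. For small $\eps>0$, define $\Gamma$ in these coordinates by
\[
\chi=\chi_0+\eps\sin s,\qquad \psi=\psi_0+\eps\cos s,\qquad
\phi=\phi_0+\int_0^s\Big(\chi\psi'+\frac{\eps^2}2\Big).
\]
The curve is $2\pi$-periodic because $\int_0^{2\pi}\chi\psi'=-\pi\eps^2$. Along it, $\omega\cdot\Gamma'=\phi'-\chi\psi'=\eps^2/2$.
\end{proof}

Fix a box $Q_1$ containing $\Gamma$ in its interior.

\begin{lemma}\label{lem:level}
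There is an absolute constant $c_0>0$ such that every substantial test $A$ has typical points $z\in rQ_1$ with $\bar\tau(z)\ge c_0$.
\end{lemma}

\begin{proof}
In this proof, $C$ depends only on $\Gamma$ and $Q_1$. The constant $C_\eta$ may also depend on a small $\eta>0$, which is chosen below in terms of $\Gamma$ and $Q_1$. Let $\gamma=\eta/\max_{a\in\Gamma}\max_ia_i$. Let $F(x)$ be the $\pi_A$-measure of the closed ball of radius $\sqrt r$ about $x$, and let $x^*$ maximize the upper semicontinuous function
\begin{equation}\label{eq:pen}
F(x)\exp\big(-\gamma\dist(x,r\Gamma)^2/r\big),\qquad x\in rQ_1 .
\end{equation}

By Chebyshev's inequality for $Z$ given $\mu$, and (\ref{eq:total}) for a larger box, $F\le e^{o(r)}$ on $rQ_1$. On the other hand, take typical points $z'=r\Gamma(0)+o(r)$. By Lemma \ref{lem:local}, $\pi_A(|\mu-z'|\le\delta r)\ge e^{-o(r)}$ for each $\delta>0$, and this set is covered by $O(r^{3/2})$ balls of radius $\sqrt r$ centred in it. As $\delta$ is arbitrary, the maximum of (\ref{eq:pen}) is at least $e^{-o(r)}$. Hence
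\[
F(x^*)=e^{o(r)},\qquad \dist(x^*,r\Gamma)=o(r).
\]

Let $ra$ be a point of $r\Gamma$ nearest to $x^*$, and put $\xi_i=2\gamma\sqrt{a_i/r}\,(x_i^*-ra_i)$. Then $|\xi|=o(\sqrt r)$, and Lemma \ref{lem:curve} applies to $\xi$. Give each point $x$ the local coordinates $u_i=(x_i-x_i^*)/\sqrt{ra_i}$. Since $\dist(x,r\Gamma)\le|x-ra|$, the choice of $x^*$ implies
\begin{equation}\label{eq:touch}
F(x)\le F(x^*)\exp\big(\xi\cdot u+\eta|u|^2\big),\qquad x\in rQ_1 .
\end{equation}

Let $l$ maximize and $j$ minimize $f_i\cdot\xi$ over the anchors $i$. Let $z$ be a lattice point whose local coordinates are
\[
\zeta=-\xi-\big((f_l\cdot\xi)_-+C_1\big)f_l+o(1),
\]
where $C_1$ is a large constant depending only on $\Gamma$. Then $z=ra+o(r)$, and
\begin{equation}\label{eq:zeta}
|\zeta|\le|\xi|+C,\qquad |\xi+\zeta|\le(f_l\cdot\xi)_-+C .
\end{equation}
If $\mu$ has local coordinates $u$, put $w=u-\zeta$. Given $Z=z$, for each anchor $i$, the inequality $f_i\cdot w\ge1$ implies $U_i$, and $f_i\cdot w\le-1$ implies $O_i$. Let $B$ be the event $|\mu-x^*|\le\sqrt r$. On $B$ the vector $u$ is bounded in terms of $\Gamma$, so $f_l\cdot w\ge1$ by the choice of $C_1$. By (\ref{eq:level}),
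\begin{equation}\label{eq:B}
0<P_z(B)\le\bar\tau(z).
\end{equation}

We now compare other events with $B$. By (\ref{eq:stirling}), there is a $\delta=\delta(\eta)>0$ such that $|\mu-z|\le\delta r$ implies $\mu\in rQ_1$ and
\[
C^{-1}e^{-(1+\eta)|w|^2/2}\le r^{3/2}b(z,\mu)\le Ce^{-(1-\eta)|w|^2/2}.
\]
The lower bound and (\ref{eq:zeta}) give
\begin{equation}\label{eq:Bmass}
M(Z=z,\,A,\,B)\ge r^{-3/2}F(x^*)\exp\big(-\tfrac12|\zeta|^2-C\eta|\xi|^2-C_\eta\big)=e^{o(r)} .
\end{equation}
So $z$ is typical, and Lemma \ref{lem:local} gives $P_z(|\mu-z|>\delta r)=o(P_z(B))$.

Let $f$ be a unit vector or zero, and let $S=\{\mu:f\cdot w\ge-1,\ |\mu-z|\le\delta r\}$. Tile $\R^3$ by closed cubes of diameter $\sqrt r$. In each cube meeting $S$, choose a point of $S$ with least $|w|$. By (\ref{eq:touch}) at that point, the cube contributes to $M(Z=z,A,\mu\in S)$ at most
\[
Cr^{-3/2}F(x^*)\exp\big(\xi\cdot(w+\zeta)+\eta|w+\zeta|^2-\tfrac{1-\eta}2|w|^2\big).
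\]
The ratio of this to the lower bound in (\ref{eq:Bmass}) is at most
\[
\exp\big(\tfrac12|\xi+\zeta|^2-(\tfrac12-C\eta)|w-\xi|^2+C\eta|\xi|^2+C_\eta\big)\cdot e^{-\eta|w-\xi|^2}.
\]
The last factor sums over the cubes to at most $C_\eta$. In the first factor, use (\ref{eq:zeta}) and the inequality $|w-\xi|\ge((f\cdot\xi)_--1)_+$, which holds on $S$. The exponent is then at most
\[
\tfrac12(f_l\cdot\xi)_-^2-\tfrac12(f\cdot\xi)_-^2+C\eta|\xi|^2+C_\eta .
\]
Fix $\eta$ so that $C\eta\le\kappa^2/4$ for all the constants $C$ above. With (\ref{eq:B}), we conclude that for an absolute constant $C_2$,
\begin{equation}\label{eq:key}
P_z(f\cdot w\ge-1)\le\bar\tau(z)\Big[C_2\exp\Big(\tfrac12(f_l\cdot\xi)_-^2-\tfrac12(f\cdot\xi)_-^2+\tfrac{\kappa^2}4|\xi|^2\Big)+o(1)\Big].
\end{equation}

Choose $R$ with $C_2e^{-\kappa^2R^2/4}\le\frac12$. There are three cases.
\begin{itemize}
\item[(i)] $|\xi|\le R$. Taking $f=0$ in (\ref{eq:key}) gives $\bar\tau(z)\ge1/(C_2e^{R^2}+1)$.
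\item[(ii)] $|\xi|>R$ and $f_l\cdot\xi\ge\kappa|\xi|$. Taking $f=-f_l$ gives
$1-\bar\tau(z)\le P_z(U_l^c)\le(\frac12+o(1))\bar\tau(z)$, so $\bar\tau(z)\ge\frac12$.
\item[(iii)] $|\xi|>R$ and $f_l\cdot\xi<\kappa|\xi|$. By Lemma \ref{lem:curve}, $(f_j\cdot\xi)_-\ge(f_l\cdot\xi)_-+\kappa|\xi|$. Taking $f=f_j$ gives
$\bar\tau(z)\le P_z(O_j^c)\le(\frac12+o(1))\bar\tau(z)$. By (\ref{eq:B}), this case cannot occur.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inadm}]
We derive a contradiction in the setting above. We use McDiarmid's inequality \cite{McD}: if a function of $m$ independent variables changes by at most $d$ when any one of them is changed, then it deviates from its mean by more than $\eps$ with probability at most $2\exp(-2\eps^2/(md^2))$.

Let $\mathcal H$ be the weakly compact set of distributions on $[0,\infty)$ with mean at most $1$. It contains
\[
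H_\theta=\frac1r\sum_{j\text{ marked}}\delta_{r\theta_j}.
\]
Write $L_H(x)=\int e^{-xu}H(du)$, and let $\|\cdot\|$ be the norm of $L^1[0,1]$. The map $H\mapsto L_H$ is continuous and injective, so $d(H,H')=\|L_H-L_{H'}\|$ metrizes $\mathcal H$. Consider the statistic
\[
\hat L(x)=\frac1r\sum_{j\text{ marked}}(1-x)^{\#\{i\le r\,:\,V_i=j\}},\qquad 0\le x\le1 .
\]
Given $\bp$, its mean is $\frac1r\sum_{j\text{ marked}}(1-x\theta_j)^r$, which is within $1/r$ of $L_{H_\theta}(x)$. Changing one $V_i$ changes $\hat L(x)$ by at most $1/r$. McDiarmid's inequality for each $x$ shows that $\|\hat L-L_{H_\theta}\|$ has mean $O(r^{-1/2})$. Applying it again to this norm gives, for each $\eps>0$ and uniformly in $\bp$,
\begin{equation}\label{eq:test}
P\big(\|\hat L-L_{H_\theta}\|>\eps\mid\bp\big)\le e^{-cr}.
\end{equation}

Pass to a subsequence along which the law of $H_\theta$ under $M(\,\cdot\mid Z\in rQ_0)$ converges, and let $H$ be a point in the support of the limit. By (\ref{eq:test}), for every fixed $\eps>0$ the test
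\[
A=\{\|\hat L-L_H\|\le\eps\}
\]
is substantial. Let $z$ be typical for $A$. By (\ref{eq:total}), any event whose probability given $\bp$ and $Z=z$ is uniformly at most $e^{-cr}$ has $P_z$-probability $o(1)$. Together with (\ref{eq:test}) and Lemma \ref{lem:local}, this gives
\begin{equation}\label{eq:near}
P_z\big(d(H_\theta,H)\le2\eps,\ |\mu-z|\le\eps r\big)\to1 .
\end{equation}

Suppose first that $H=\delta_0$. Let $T=1+\max_{a\in Q_1}a_3$. Choose $\eps<1$ so small that $d(H',\delta_0)\le2\eps$ implies $H'([\frac1{2T},\infty))\le c_0/2$, and take $z$ from Lemma \ref{lem:level}. On the event in (\ref{eq:near}), all but a fraction $c_0/2$ of the marked symbols have $\lambda_j<\frac12$. For these, $O_j$ occurs, because $Y_j\ge1$. Averaging (\ref{eq:level}) over the marked symbols gives $\bar\tau(z)\le c_0/2+o(1)$, contrary to Lemma \ref{lem:level}.

Suppose next that $H\ne\delta_0$. Take $t,s,s'$ from Lemma \ref{lem:rigid}, and let $\sigma$ lie strictly between the two probabilities there. Put
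\[
S=\frac1r\sum_{j\text{ marked}}\pred{Y_j=s+1}(\one_{U_j}-\sigma),\qquad
S'=\frac1r\sum_{j\text{ marked}}\pred{Y_j=s'+1}(\sigma-\one_{O_j^c}).
\]
Given $\bp$ and $Z=z$, a marked symbol has $Y_j-1\sim\operatorname{Bin}(z_3-r,\theta_j)$ and $\lambda_j=\mu_3\theta_j$. Consider any sequence with $r\to\infty$, $z_3/r\to t$, $\mu_3/r\to t$ and $H_\theta\to H$. By the Poisson limit theorem and the portmanteau theorem, the conditional means of $S$ and $S'$ have lower limits at least
\[
P(N_t=s)\big(P(tW>s+1\mid N_t=s)-\sigma\big)>0
\]
and
\[
P(N_t=s')\big(\sigma-P(tW\ge s'+1\mid N_t=s')\big)>0,
\]
respectively. Hence there is an $\eps>0$ such that both means are at least $2\eps$ whenever each of $1/r$, $|z_3/r-t|$, $|\mu_3/r-t|$ and $d(H_\theta,H)$ is at most $2\eps$.

Define $A$ with this $\eps$, and take typical points $z=r(1,1,t)+o(r)$. Given $\bp$ and $Z=z$, the sums $S,S'$ depend on $O(r)$ of the $V_i$, and each $V_i$ affects them by at most $2/r$. McDiarmid's inequality, (\ref{eq:near}) and the observation preceding it give
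\[
P_z(S\ge\eps,\ S'\ge\eps)\to1 .
\]
Since $|S|,|S'|\le1$, there is a value of the data given which both $S$ and $S'$ have positive mean. By (\ref{eq:nec}), the first of these forces $\tau(Y)>\sigma$, and the second forces $\tau(Y)<\sigma$. This is impossible, and the theorem follows.
\end{proof}

\end{document}
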